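# THE IMPLICITLY RESTARTED LANCZOS METHOD FOR A FIXED FRACTION OF THE SPECTRUM: ASYMPTOTIC RATES AND THE COST OF RESTARTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicitly restarted Lanczos method, in exact arithmetic and with a random initial vector, for symmetric matrices of order $n\to\infty$ whose eigenvalues satisfy a separation condition and have a limit distribution on an interval. The number $k$ of retained Ritz values and the number of matrix-vector products are proportional to $n$. When the number $p$ of exact shifts is also proportional to $n$, we determine in every cycle the distribution of the Ritz values and the exact exponent of the error in the wanted eigenvectors (along subsequences in a degenerate case). Both are given by constrained equilibrium problems that are linked by a reflection law. For fewer than $n$ products, this yields a necessary and sufficient condition for restarting to preserve the exponent of the unrestarted Lanczos process. For general $p\ge2$ we bound the exponent explicitly, and $p$ enters only through a term of order $(\log p)/p$. As long as the unrestarted process converges exponentially to no unwanted eigenvalue, exact shifts attain its exponent whenever $p\to\infty$. For the smallest eigenvalues, so does a weighted Leja scheme with $p=1$ that is given the upper endpoint of the spectrum.

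**Key words.** Lanczos method, implicit restart, exact shifts, Leja points, constrained equilibrium problem.

**AMS subject classifications.** 65F15, 31A15.

## 1. Introduction.

The Implicitly Restarted Lanczos (IRL) method computes eigenpairs of a large symmetric matrix $A\in\mathbf R^{n\times n}$ from a Krylov subspace whose dimension varies between $k$ and $k+p$. Each restart applies $p$ shifts. The usual choice is the unwanted Ritz values, called exact shifts, and the method is then equivalent to thick-restart Lanczos [17].

Calvetti, Reichel and Sorensen [6] compared exact shifts with shifts at Leja points. They found that discarded eigenvalues keep returning as exact shifts, and that the strategies perform alike once $p$ is large. They close by observing that the meaning of "large" depends on $k$ and on the distribution of the eigenvalues. In their application to scattering, about 3% of the spectrum is wanted. The present paper studies this dependence when $k$ is a fixed fraction of $n$ and $n\to\infty$.

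Sorensen [15] and Aishima [1] proved convergence with exact shifts, without a rate. Chebyshev estimates apply when one vector is retained [11], the bounds of [2] apply to a given polynomial filter, and [16] explains the deflating effect of retained vectors. Casulli, Kressner and Shao [7] recently pointed out that no guarantee relates implicit restarting to the unrestarted process, and they designed a different method that has one.

Without restarts much more is known. Building on Rakhmanov [13] and Dragnev and Saff [9], Kuijlaars [12] showed that a constrained equilibrium problem decides which eigenvalues are found in $tn$ steps. Beckermann [3] obtained the exact rates, and [4] treats rational Krylov subspaces with prescribed poles by means of an external field. Exact shifts are not covered by this theory. They depend on the iteration, and many of them are exponentially close to eigenvalues, so their distribution does not determine their effect.

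We obtain four results. All of them assume exact arithmetic, a random initial vector, $k$ proportional to $n$, and the conditions (A1)–(A2) of Section 3 on the eigenvalues.

1. For $p$ proportional to $n$, Theorem 4.1 gives the distribution of the Ritz values and the exact error exponents in every cycle, along subsequences in a degenerate case. A restart changes the sign of the exponent on the discarded part of the spectrum. This determines when discarded eigenvalues return.
2. For such $p$ and fewer than $n$ steps, Theorem 5.4 decides whether restarting reduces the exponent of the unrestarted process. It does not if and only if, in the unrestarted process, no eigenvalue has more than doubled its number of correct digits since the time at which it would have been discarded.
3. For all $p\ge2$, Theorem 5.2 gives an explicit bound for extreme or interior eigenvalues, in which $p$ costs only $O((\log p)/p)$. If $p\to\infty$, however slowly, restarting loses nothing as long as the unrestarted process converges exponentially to no unwanted eigenvalue.
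4. Under the last condition, Theorem 6.2 attains the unrestarted exponent for the smallest eigenvalues with $p=1$. It uses Leja shifts with a new weight function and requires the upper endpoint of the spectrum.

Section 2 introduces coordinates in which a restart only changes signs, and Section 3 develops their asymptotics. The limit law is proved in Section 4, and Section 5 compares it with the unrestarted process. Leja shifts are the topic of Section 6. Section 7 contains examples and Section 8 concluding remarks.

## 2. The implicitly restarted Lanczos method.

Let $A$ have eigenvalues $\lambda_1<\dots<\lambda_n$ in $[a,b]$ and orthonormal eigenvectors $u_i$. Let $v$ be a unit initial vector, and write $\|f\|=\|f(A)v\|$ for a polynomial $f$. Fix $k+p<n$ and a target $\tau\in[a,b]$. A step is one matrix-vector product. The $j$th restart follows step $k+jp$. It retains the $k$ Ritz values closest to $\tau$, with ties resolved to the left, and uses the other $p$ as shifts. The choice $\tau=a$ selects the smallest eigenvalues.

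Consider the state after step $m$. Let $\psi$ be the monic polynomial whose zeros are the shifts applied so far, and let $d=m-\deg\psi$. The current subspace and the current weights are
$$
V=\{q(A)\psi(A)v:\ \deg q<d\},\qquad w_i=(u_i^Tv)^2\psi(\lambda_i)^2 .
$$
The Ritz values are the zeros of the monic orthogonal polynomial $\chi$ of degree $d$ for $\sum w_i\delta_{\lambda_i}$. We put
$$
P=\psi\chi,\qquad r=P(A)v/\|P\|,\qquad \mathrm{err}_i=\sin\angle(u_i,V).
$$
Thus $r\perp V$ is the next Lanczos vector. The Ritz vector for $\theta$ is a multiple of $f(A)v$, where $f(z)=P(z)/(z-\theta)$.

At a restart write $\chi=\chi_0\chi_1$, where the zeros of $\chi_1$ are the shifts. The new weights are $w_i\chi_1(\lambda_i)^2$. Their orthogonal polynomial of degree $k$ is $\chi_0$, because $\chi$ is orthogonal to $\chi_1q$ when $\deg q<k$. Hence a restart changes neither $P$ nor $r$.

We call a state *regular* if $w_i\chi(\lambda_i)\ne0$ for all $i$. The function $r^T(zI-A)^{-1}r$ then has exactly one zero $\zeta_j$ in each gap $(\lambda_j,\lambda_{j+1})$. We call these zeros *nodes*. The *sign* $\varepsilon_j$ of $\zeta_j$ is $+1$ if $\zeta_j$ is a Ritz value, and $-1$ otherwise.

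Nodes and signs are the Dirichlet data of a Jacobi matrix, and changing the signs is a known operation in inverse spectral theory; see [10] for Schrödinger operators. Formula (2.1) below is a form of the duality of de Boor and Saff [5], which is applied to restarted conjugate gradients in [8].

LEMMA 2.1. *In a regular state every Ritz value is a node, and*
$$
w_i=\|P\|^2\prod_{j=1}^{n-1}|\lambda_i-\zeta_j|^{-\varepsilon_j}\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}. \tag{2.1}
$$
*Every choice of one node in each gap and of $d$ positive signs arises from weights that are unique up to a common factor. A restart fixes the nodes and changes the signs of the shifts.*

*For a set $Z$ of nodes let $r_Z=\prod_{\zeta\in Z}(A-\zeta I)^{-1}r$. If $Z$ is nonempty and contains only positive nodes, then $r_Z\in V$. If $Z$ contains no positive node, then $r_Z\perp V$.*

*Proof.* Taking residues of $r^T(zI-A)^{-1}r$ gives
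$$
\frac{w_i\chi(\lambda_i)^2}{\|P\|^2}=(u_i^Tr)^2=\frac{\prod_j|\lambda_i-\zeta_j|}{\prod_{j\ne i}|\lambda_i-\lambda_j|}. \tag{2.2}
$$
A zero $\theta$ of $\chi$ is a node precisely when $\chi$ is orthogonal to $\chi(z)/(z-\theta)$. These quotients span the polynomials of degree less than $d$. This proves (2.1) and, read backwards, the converse. The nodes survive a restart because $r$ does.

If $Z$ consists of Ritz values, then $r_Z$ is a multiple of $f(A)v$ with $f(z)=P(z)/\prod_{\zeta\in Z}(z-\zeta)$, so it lies in $V$. By the resolvent identity, the vectors $(A-\zeta_jI)^{-1}r$ are mutually orthogonal. Those with positive sign span $V$. The last assertion now follows by partial fractions. □

Consequently a restart locally preserves volume in the coordinates $\xi=(\log(w_i/w_n))_{i<n}$.

LEMMA 2.2. *Let $\Xi_\varepsilon$ be the map $\zeta\mapsto\xi$ defined by (2.1). It is injective, and the modulus of its Jacobian determinant does not depend on $\varepsilon$. If $v$ is uniformly distributed on the unit sphere, then almost surely all states are regular, and after $j$ restarts $\xi$ has a density bounded by $2^{jn}$.*

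*Proof.* The weights and $d$ determine the nodes and signs. Hence the maps $\Xi_\varepsilon$ with $d$ positive signs are injective and have disjoint ranges. Changing $\varepsilon_j$ multiplies one column of the Jacobian matrix by $-1$. Each $\chi(\lambda_i)$ is a rational function of the weights, and by Lemma 2.1 it is not identically zero. So almost every $\xi$ is regular.

A restart sends $\Xi_\varepsilon(\zeta)$ to $\Xi_{\varepsilon'}(\zeta)$, where $\varepsilon'$ has $k$ positive signs. The preimage of a Borel set $B$ is therefore covered by the sets $\Xi_\varepsilon(\Xi_{\varepsilon'}^{-1}B)$. Each of these has the same volume as $B\cap\operatorname{range}\Xi_{\varepsilon'}$. Summation over $\varepsilon'$ and $\varepsilon$ bounds the volume of the preimage by $2^n\operatorname{vol}B$.

Initially $\xi_i=\log X_i^2-\log X_n^2$ with independent standard normal $X_i$. The density of $\log X_i^2$ is less than one. Conditioning on $X_n$ shows that the same holds for the density of $\xi$. □

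The next lemma limits what a restart can lose. Let $P^\infty$ be the polynomial $P$ of the unrestarted process after the same number of steps.

LEMMA 2.3. *Suppose that $J$ restarts precede step $m$ and that all states are regular. For nonreal $z$ let $C(z)=1+(b-a)^2/(\operatorname{Im}z)^2$. Then*
$$
C(z)^{-J-1}\le\frac{|P(z)|^2}{\|P\|^2}\le C(z)\frac{|P^\infty(z)|^2}{\|P^\infty\|^2},
$$
*where the second inequality requires $m<n$.*

*Proof.* Let $\Phi(z)=\sum|f(z)|^2$, summed over an orthonormal basis of $\mathcal P=\{\psi q:\deg q\le d\}$. This sum does not depend on the basis, and it increases with $\mathcal P$.

One basis consists of $\hat P=P/\|P\|$ and the polynomials $c_\theta\hat P(z)/(z-\theta)$ of the unit Ritz vectors $x_\theta$. Here $c_\theta=r^T(A-aI)x_\theta$, so $\sum c_\theta^2\le(b-a)^2$. Hence
$$
|\hat P(z)|^2\le\Phi(z)\le C(z)|\hat P(z)|^2 .
$$
Initially $\Phi=1$. A Lanczos step enlarges $\mathcal P$. A restart fixes $\hat P$, and so divides $\Phi(z)$ by at most $C(z)$. This proves the first inequality. The second holds because $\mathcal P$ lies in the space of all polynomials of degree at most $m$. □

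## 3. Sequences of matrices and equilibrium problems.

From now on $A$, $v$, $k$ and $p$ depend on $n$, while $a$, $b$ and $\tau$ are fixed. Finite families of points *have the distribution* $\mu$ if their counting measures, divided by $n$, converge weakly to $\mu$. We assume the following.

**(A1)** The eigenvalues are simple, lie in $[a,b]$, and have a distribution $\sigma$ with support $[a,b]$.

**(A2)** They satisfy the separation condition
$$
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \max_i\ \frac1n\sum_{j:\ 0<|\lambda_j-\lambda_i|\le\delta}\log\frac1{|\lambda_j-\lambda_i|}=0 .
$$

**(A3)** The vector $v$ is uniformly distributed on the unit sphere, and $k/n\to\kappa\in(0,1)$.

Conditions of the type (A1)–(A2) are standard; see [12]. They hold, for instance, for the quantiles of a measure $\sigma$ with support $[a,b]$ and a Hölder continuous distribution function. All statements below hold with probability one. By the Borel–Cantelli lemma we may assume that $\min_i|u_i^Tv|\ge n^{-4}$ for large $n$.

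The *wanted set* is $W=\{x\in[a,b]:|x-\tau|<R_0\}$, where $R_0$ is defined by $\sigma(W)=\kappa$. Each gap contains at most one Ritz value. For $R<R_0$ and large $n$, fewer than $k$ Ritz values therefore lie within distance $R$ of $\tau$. Thus, for large $n$, no shift in any cycle falls in a given compact subset of $W$.

We write $U^\mu(z)=-\int\log|z-\lambda|\,d\mu(\lambda)$ and $I(\mu)=\int U^\mu d\mu$, and refer to [14] for potential theory. Let $\gamma$ be the smallest gap between eigenvalues. By (A2), $\log\gamma=o(n)$. A point is *near* $\lambda_i$ if its distance from $\lambda_i$ is less than $\gamma/2$. It can be near at most one eigenvalue. An asymptotic relation holds *for most $i$* if it holds uniformly outside a set of $o(n)$ indices.

LEMMA 3.1. *The potential of every positive measure $\mu\le\sigma$ is continuous in $\mathbf C$. Let $Z$ be a set of nodes or a set of eigenvalues. Then*
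$$
\frac1n\sum_{z\in Z\text{ not near }\lambda_i}\log\frac1{|\lambda_i-z|}
$$
*is bounded uniformly in $Z$ and $i$. If $Z$ has the distribution $\mu$, then $\mu\le\sigma$, and this expression equals $U^\mu(\lambda_i)+o(1)$ uniformly in $i$.*

*Proof.* Points in the two gaps adjacent to $\lambda_i$ contribute $o(1)$, since $\log\gamma=o(n)$. Any other node is at least as far from $\lambda_i$ as the closer endpoint of its gap. By (A2), the points within distance $\delta$ of $\lambda_i$ thus contribute an amount that is uniformly small with $\delta$. We may therefore truncate the logarithm and use weak convergence.

For $x\in[a,b]$ choose $\lambda_i\to x$. Passing to the limit in (A2) shows that $\log|x-\lambda|$ is uniformly integrable with respect to $d\sigma(\lambda)$, for $x\in[a,b]$. Projection onto $[a,b]$ reduces distances, so the truncated potentials of $\mu\le\sigma$ converge uniformly in $\mathbf C$. □

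A *field* is a bounded function $Q$ on $[a,b]$ with finitely many discontinuities. A pair $(\mu,F)$ is an *equilibrium of mass $s\in(0,1)$ for $Q$* if $0\le\mu\le\sigma$, $\mu([a,b])=s$, and the function $y=F-U^\mu-Q$ satisfies
$$
y\ge0\quad\mu\text{-a.e.},\qquad y\le0\quad(\sigma-\mu)\text{-a.e.} \tag{3.1}
$$
These are the conditions for $\mu$ to minimize $I(\mu)+2\int Q\,d\mu$ under the constraints; see [9, 13]. Since our fields may be discontinuous, we prove the facts that we need.

LEMMA 3.2. *For a given field, $\mu$ is determined by $s$. Both $\mu$ and $F-U^\mu$ are nondecreasing in $s$. The constant $F$ is determined by $s$, except for finitely many masses, which we call degenerate. A continuous field has no degenerate mass.*

*Proof.* Take equilibria $(\mu,F)$ and $(\mu',F')$ of masses $s\le s'$, and let $\varphi=F'-F+U^\mu-U^{\mu'}$. By (3.1), the measure $(\mu'-\mu)_+$ is carried by $\{\varphi\ge0\}$, and $(\mu-\mu')_+$ by $\{\varphi\le0\}$. If $s=s'$, then $I(\mu'-\mu)=-\int\varphi\,d(\mu'-\mu)\le0$, so $\mu=\mu'$.

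If $s<s'$, then $\varphi$ is superharmonic in the bounded open set $\{\varphi<0\}$ and vanishes on its boundary. The set is therefore empty. A theorem of de la Vallée Poussin [14, Theorem IV.4.5] states that if finite potentials satisfy $U^{\mu'}\le U^\mu+\text{const}$, then $\mu\le\mu'$ on the set where equality holds. Thus $(\mu-\mu')_+=0$.

If two constants are possible for one mass, then their mean gives a function $y$ that is bounded away from zero $\sigma$-a.e. On each interval of continuity of $Q$ we then have $\mu=\sigma$ or $\mu=0$. This leaves finitely many values of $s$, and none if $Q$ is continuous. □

In a regular state, define
$$
\alpha_i=\frac1{2n}\sum_{\substack{\zeta_j\text{ near }\lambda_i\\ \varepsilon_j=1}}\log\frac1{|\lambda_i-\zeta_j|},\qquad
\beta_i=\frac1{2n}\sum_{\substack{\zeta_j\text{ near }\lambda_i\\ \varepsilon_j=-1}}\log\frac1{|\lambda_i-\zeta_j|}.
$$
Together the sums have at most two terms, and these are positive for large $n$. Put $y_i=\alpha_i-\beta_i$ and $F_n=-\frac1n\log\|P\|$.

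LEMMA 3.3. *If the Ritz values have the distribution $\mu$, then, uniformly in $i$,*
$$
y_i=F_n-U^\mu(\lambda_i)+\tfrac1{2n}\log w_i+o(1), \tag{3.2}
$$
$$
\tfrac1n\log\mathrm{err}_i=-\max(y_i,0)+o(1). \tag{3.3}
$$
*If $y_i>0$ for all eigenvalues in an interval, then each of them, with at most one exception, has distance $e^{-2ny_i}$ from the closest Ritz value.*

*Proof.* The negative nodes have the distribution $\sigma-\mu$, so (3.2) follows from (2.1) and Lemma 3.1. In the same way, (2.2) gives $|u_i^Tr|=e^{-n(\alpha_i+\beta_i)+o(n)}$.

Let $Z_+$ and $Z_-$ be the positive and the negative nodes near $\lambda_i$. Then $|u_i^Tr_{Z_\pm}|=e^{\pm ny_i+o(n)}$. The parts of $r_{Z_\pm}$ orthogonal to $u_i$ have norm at most $(2/\gamma)^2=e^{o(n)}$. Since $r_{Z_-}\perp V$, we have $\mathrm{err}_i\ge|u_i^Tr_{Z_-}|/\|r_{Z_-}\|$, which gives the lower bound in (3.3). If $y_i>0$, then $r_{Z_+}\in V$, which gives the upper bound.

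Finally, $N$ consecutive eigenvalues are adjacent to at most $N+1$ gaps. If each has a near node, then at most one has two. □

LEMMA 3.4. *Let $d/n\to s\in(0,1)$, and suppose that, for a field $Q$,*
$$
-\tfrac1{2n}\log w_i=Q(\lambda_i)+o(1)\quad\text{for most } i. \tag{3.4}
$$
*If, along a subsequence, the Ritz values have the distribution $\mu$ and $F_n\to F\in[-\infty,\infty]$, then $F$ is finite and $(\mu,F)$ is an equilibrium of mass $s$ for $Q$. Moreover, $y_i=y(\lambda_i)+o(1)$ for most $i$.*

*Proof.* An index with $y_i>0$ has a near positive node, and one with $y_i<0$ has a near negative node. Distinct indices have distinct near nodes. By (3.2), an infinite $F$ would give $n-o(n)$ nodes of one sign, contrary to $0<s<1$.

The last assertion now follows from (3.2). The same count shows that $\mu\ge\sigma$ on intervals where $y$ is continuous and positive, and that $\sigma-\mu\ge\sigma$ on intervals where $y$ is continuous and negative. This is (3.1). □

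For $0<t<1$ let $(\mu_t,F^\infty_t)$ be the equilibrium of mass $t$ for $Q=0$, and put
$$
g_t(z)=F^\infty_t-U^{\mu_t}(z),\qquad z\in\mathbf C .
$$
The maximum principle gives $g_t\ge0$, and $\mu_t=\sigma$ where $g_t>0$. The support of $\mu_t$ is all of $[a,b]$, since otherwise $g_t$ would have a zero in the domain where it is harmonic.

Let $\mathrm{err}_i^\infty$ be the error after $m$ steps without restarts. If $m/n\to t$ and $\lambda_i\to x$, then Lemmas 3.3 and 3.4 give the rate known from [3, 12]:
$$
\tfrac1n\log\mathrm{err}_i^\infty\to-g_t(x),\qquad \tfrac1n\log\frac{|P^\infty(z)|}{\|P^\infty\|}\to g_t(z)\quad(z\notin\mathbf R). \tag{3.5}
$$

The equilibrium determines $\alpha_i-\beta_i$, but the effect of a shift on $w_i$ depends on $\alpha_i$ itself. The following lemma closes this gap. It is here that the randomness of $v$ is essential.

LEMMA 3.5. *For each fixed $j$, in the state that precedes the $j$th restart, $\min(\alpha_i,\beta_i)=o(1)$ for most $i$.*

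*Proof.* For $\eta<\gamma/2$, call $i$ *$\eta$-pinched* if both $\zeta_{i-1}$ and $\zeta_i$ lie within $\eta$ of $\lambda_i$. Introduce the coordinates
$$
s_l=\log\frac{\zeta_l-\lambda_l}{\lambda_{l+1}-\zeta_l},\qquad S=\max_l|s_l| .
$$
In these coordinates the Jacobian determinant of $\Xi_\varepsilon$ is, up to sign, the determinant of the $n\times n$ matrix with one column of ones and with the further entries
$$
\frac{\partial\log|\lambda_i-\zeta_l|}{\partial s_l}=\frac{(\zeta_l-\lambda_l)(\lambda_{l+1}-\zeta_l)}{(\lambda_{l+1}-\lambda_l)(\zeta_l-\lambda_i)} .
$$
All entries have modulus at most one. If $\zeta_l$ is within $\eta$ of $\lambda_i$, then the entries of column $l$ outside row $i$ have modulus at most $2\eta/\gamma$.

A pinched index gives two such columns with the same row, and each term of the determinant uses that row only once. Distinct pinched indices give disjoint pairs of columns. So $N$ pinched indices bound the determinant by $n!\,(2\eta/\gamma)^N$. We sum over the sign vectors and apply Lemma 2.2 to obtain, for $S_0\ge1$,
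$$
\operatorname{Prob}\{S\le S_0,\ \text{at least } N\text{ indices are }\eta\text{-pinched}\}\le2^{jn}(2S_0)^n\,n!\,(2\eta/\gamma)^N. \tag{3.6}
$$

We next bound $S$ by induction on $j$. Suppose that in cycle $j$, for large $n$, the numbers $\log w_i$ differ by at most $L=C_jn^2$, where $C_j\ge1$ is a constant. This holds for $j=1$.

By (2.1) and Lemma 3.1, $2ny_i-\log w_i$ is independent of $i$ up to $O(n)$. There are only $n-1$ nodes, so some $y_i$ is zero. Hence $2n|y_i|\le2L$ for all $i$.

Some node lies within $(b-a)e^{-S}$ of an eigenvalue $\lambda_i$. If $S\ge5L$, the bound on $y_i$ forces a second node within $(b-a)e^{2L-S}\le e^{-S/2}$ of $\lambda_i$. Thus $i$ is $e^{-S/2}$-pinched. Apply (3.6) with $N=1$ to the ranges $5L+q\le S\le5L+q+1$, $q=0,1,\dots$, and sum. The total probability is $O(e^{-n^2})$, so almost surely $S<5L$ for large $n$.

All nodes are then at distance at least $\frac\gamma2e^{-5L}$ from the eigenvalues. By (2.1) with the new signs, the logarithms of the new weights differ by at most $21L$. This completes the induction.

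Finally, for rational $\delta>0$, take $S_0=5L$, $\eta=e^{-\delta n}$ and $N=\lceil\delta n\rceil$ in (3.6). The bound is $\exp(-\delta^2n^2+o(n^2))$. Every index with $\min(\alpha_i,\beta_i)>\delta$ is $\eta$-pinched, so the Borel–Cantelli lemma finishes the proof. □

## 4. The limit law for exact shifts.

In this section $p/n\to\rho>0$ and $\kappa+\rho<1$. Time is measured in units of $n$ steps. The restarts occur at the times $t_j=\kappa+j\rho$, $j\ge1$, and we set $t_0=0$.

Define fields recursively, starting from $Q_0=0$. Given $Q_{j-1}$, take an equilibrium $(\mu,F)$ of mass $\kappa+\rho$ for it, with function $y$. Let $D_j=\{x\in[a,b]:|x-\tau|>R\}$, where $R$ is the smallest radius for which $\mu(D_j)=\rho$. Put
$$
\nu_j=\mu|_{D_j},\qquad Q_j=Q_{j-1}+U^{\nu_j}+2\max(y,0)\,\mathbf 1_{D_j}. \tag{4.1}
$$
For $t_J<t\le t_{J+1}$, take finally an equilibrium of mass $t-J\rho$ for $Q_J$. Denote its measure by $\tilde\mu_t$ and its function by $\tilde y_t$.

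We call such a sequence of equilibria a *solution of (4.1)*. By Lemma 3.2 there is at most one solution, unless a degenerate mass occurs. None occurs if $y\le0$ at the cut points $\tau\pm R$ in $(a,b)$ at every restart, because the fields are then continuous.

THEOREM 4.1. *Assume (A1)–(A3), $p/n\to\rho>0$ and $\kappa+\rho<1$. Let $m/n\to t\in(t_J,t_{J+1}]$, where exactly $J$ restarts precede step $m$. Every subsequence has a further subsequence along which the following hold for a solution of (4.1).*

*(i) The shifts of the $j$th restart have the distribution $\nu_j$ for $j\le J$, and the Ritz values after step $m$ have the distribution $\tilde\mu_t$.*

*(ii) If $\lambda_i\to x\in W$, then*
$$
\lim\tfrac1n\log\mathrm{err}_i=-\max(\tilde y_t(x),0).
$$

*(iii) In a compact interval of $W$ on which $\tilde y_t>0$, every eigenvalue $\lambda_i$, with at most one exception, has distance $\exp(-2n\tilde y_t(\lambda_i)+o(n))$ from the closest Ritz value.*

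*If no degenerate mass occurs, then (i)–(iii) hold for the whole sequence.*

*Proof.* We show by induction that, along a subsequence, the weights after $j$ restarts satisfy (3.4) with $Q=Q_j$. This is clear for $j=0$.

Assume it for $j-1$, and consider the state that precedes restart $j$. Let $R_n$ be the largest distance from $\tau$ of a retained Ritz value. Pass to a subsequence along which the Ritz values have a distribution $\mu$, $F_n\to F$ and $R_n\to R'$. By Lemma 3.4, $(\mu,F)$ is an equilibrium for $Q_{j-1}$.

The measure $\mu$ has no atoms. So the shifts are distributed as the restriction of $\mu$ to $\{|x-\tau|>R'\}$, and this restriction has mass $\rho$. Hence $R'\ge R$, and $\mu$ vanishes on $\{R<|x-\tau|\le R'\}$. On that set $y\le0$, except at finitely many points. We may therefore use $R'$ in place of $R$ in (4.1).

The restart adds $-\frac1n\log|\chi_1(\lambda_i)|$ to the left side of (3.4). By Lemma 3.1 this equals
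$$
U^{\nu_j}(\lambda_i)+\frac1n\sum_{\text{shifts }\theta\text{ near }\lambda_i}\log\frac1{|\lambda_i-\theta|}+o(1).
$$
The second term is zero if $|\lambda_i-\tau|<R_n-\gamma/2$, and it is $2\alpha_i$ if $|\lambda_i-\tau|>R_n+\gamma/2$. Lemmas 3.4 and 3.5 give, for most $i$,
$$
\alpha_i=\max(y_i,0)+\min(\alpha_i,\beta_i)=\max(y(\lambda_i),0)+o(1).
$$
Only $o(n)$ eigenvalues are affected if $R_n\pm\gamma/2$ is replaced by $R'$. This completes the induction. One more application of Lemma 3.4, at step $m$, proves (i).

The shifts stay away from compact subsets of $W$, and the sets $D_j$ do not meet $W$. On such subsets (3.4) therefore holds uniformly, with no exceptional index, for $Q=Q_J=U^{\nu_1+\dots+\nu_J}$. Lemma 3.3 gives (ii) and (iii). If the solution is unique, all subsequential limits agree. □

The last term of (4.1) has a simple meaning. The retained measure $\mu-\nu_j$, with the same constant $F$, is an equilibrium of mass $\kappa$ for $Q_j$. Its function is
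$$
y\ \text{ off } D_j,\qquad -|y|\ \text{ on } D_j. \tag{4.2}
$$
Thus an eigenvector that is discarded at accuracy $e^{-ny}$ typically remains in the next Lanczos vector with a component of size $e^{-ny}$. It returns when its exponent has climbed from $-y$ back to zero. We call (4.2) the *reflection law*.

## 5. Comparison with the unrestarted process.

Now let $p$ be arbitrary, $p_*=\liminf p\le\infty$, and $m/n\to t\in(0,\infty)$. Pass to a subsequence along which the Ritz values and the zeros of $\psi$ have distributions, and $F_n\to F$. Let $M$ be the sum of the two distributions, and put $h=F-U^M$. The measure $M$ has mass $t$, and $M\le\sigma$ on $W$.

At most $m/p$ restarts have occurred, so Lemma 2.3 gives $F>-\infty$ and
$$
h(z)\ge-\frac t{2p_*}\log C(z),\qquad z\notin\mathbf R. \tag{5.1}
$$
By monotone convergence, $h(x+\mathrm i\eta)\to h(x)$ as $\eta\to0$, for real $x$. With Lemma 2.3 and (3.5) we obtain, in all of $\mathbf C$,
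$$
h\ge0\ \text{ if } p\to\infty,\qquad h\le g_t\ \text{ if } t<1. \tag{5.2}
$$
Since the shifts avoid compact subsets of $W$, Lemma 3.3 gives
$$
\tfrac1n\log\mathrm{err}_i\to-\max(h(x),0)\qquad(\lambda_i\to x\in W). \tag{5.3}
$$

LEMMA 5.1. *Let $p\to\infty$ and $t<1$. If $M\le\sigma$ on $\Omega=\{z:g_t(z)>0\}$, then $h=g_t$ and $M=\mu_t$.*

*Proof.* In $\Omega$ we have $M\le\sigma=\mu_t$, so $h-g_t$ is superharmonic there. It is harmonic at infinity, because the masses agree. By (5.2) it is at least $-g_t$, which tends to zero at $\partial\Omega$ and vanishes off $\Omega$. The minimum principle gives $h\ge g_t$, and (5.2) gives equality. □

For a finite union $E$ of nondegenerate compact intervals, let $G_E(x,\lambda)$ be the Green function of the complement of $E$, extended by zero to $E$. Put $G_E(x)=G_E(x,\infty)$.

THEOREM 5.2. *Assume (A1)–(A3), and let $m/n\to t\in(0,\infty)$ and $\lambda_i\to x\in W$.*

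*(i) Let $p_*\ge2$, $[a,b]\setminus W\subset E\subset[a,b]$ and $x\notin E$. Then*
$$
\limsup\tfrac1n\log\mathrm{err}_i\le-tG_E(x)+\int G_E(x,\lambda)\,d\sigma(\lambda)+C_0\,t\,\frac{\log p_*}{p_*}. \tag{5.4}
$$
*The constant $C_0$ depends only on $E$, $x$ and $b-a$. The last term is absent if $p\to\infty$.*

*(ii) If $p\to\infty$, $t<1$ and $g_t=0$ on $[a,b]\setminus W$, then $\lim\frac1n\log\mathrm{err}_i=-g_t(x)$, as for the unrestarted process.*

*Proof.* It suffices to consider subsequences as above. Part (ii) follows from Lemma 5.1 and (5.3).

In (i) we may assume that $F<\infty$. Let $\omega$ be the harmonic measure at $x$ of the complement of $E$. It is a probability measure on $E$, and
$$
U^\omega(\lambda)=-\log|x-\lambda|-G_E(x,\lambda)+G_E(x);
$$
see [14, Section II.4]. Integration with respect to $M$ gives
$$
h(x)=tG_E(x)-\int G_E(x,\lambda)\,dM(\lambda)+\int h\,d\omega .
$$
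Since $M\le\sigma$ off $E$, it remains to bound the last integral from below. If $p\to\infty$, it is nonnegative.

Otherwise we use that the density of $\omega$ has only inverse square root singularities, so that $\omega([\lambda-s,\lambda+s])\le C_1\sqrt s$. For real $\lambda$ it follows that
$$
U^\omega(\lambda)-U^\omega(\lambda\pm\mathrm i\eta)=\int_0^\infty\frac{\eta^2\,\omega([\lambda-s,\lambda+s])}{s(s^2+\eta^2)}\,ds\le C_2\sqrt\eta .
$$
Fubini's theorem and (5.1) now give
$$
\int h\,d\omega\ge\int h(\lambda+\mathrm i\eta)\,d\omega(\lambda)-C_2t\sqrt\eta\ge-\frac t{2p_*}\log\Big(1+\frac{(b-a)^2}{\eta^2}\Big)-C_2t\sqrt\eta .
$$
Take $\eta=p_*^{-2}$. □

The first term in (5.4) is the rate derived in [6] for Leja shifts on a known interval $E$. Exact shifts obtain it without knowing $E$. For an interior target $E$ consists of two intervals, a case proposed at the end of [6, Section 3]. For the smallest eigenvalues the bound becomes a count of matrix-vector products.

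COROLLARY 5.3. *Assume (A1)–(A3), $p\to\infty$ and $\tau=a$, so that $W=[a,c)$. Put*
$$
T(s)=\int_a^s\sqrt{\frac{b-\lambda}{s-\lambda}}\,d\sigma(\lambda).
$$
*If $m/n\to t$, $\lambda_i\to x$ and $x<c'\le c$, then*
$$
\limsup\tfrac1n\log\mathrm{err}_i\le-\int_x^{c'}\frac{t-T(s)}{b-s}\sqrt{\frac{b-x}{s-x}}\,ds .
$$
*In particular, if $T$ is continuous at $x$, then the error is exponentially small as soon as $t>T(x)$.*

*Proof.* Let $\phi_s(z)=\sqrt{(b-z)/(s-z)}$, so that $\phi_s(\infty)=1$. For $x<s$, and for $\lambda<s$ or $\lambda=\infty$,
$$
G_{[s,b]}(x,\lambda)=\log\left|\frac{\phi_s(x)+\phi_s(\lambda)}{\phi_s(x)-\phi_s(\lambda)}\right|,\qquad
\frac{\partial}{\partial s}G_{[s,b]}(x,\lambda)=\frac{\phi_s(x)\phi_s(\lambda)}{b-s}.
$$
Integrate in $s$, insert the result in (5.4) with $E=[c',b]$, and change the order of integration. □

We return to the setting of Section 4 and decide when restarting costs nothing. For $t_j<1$ let $D_j^\infty=\{x\in[a,b]:|x-\tau|>R\}$, with $R$ chosen so that the complement has $\mu_{t_j}$-measure $\kappa$. This set holds the Ritz values that the *unrestarted* process would discard at time $t_j$. By Lemma 3.2 the sets increase with $j$. We put $D_0^\infty=\emptyset$.

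THEOREM 5.4. *Let the assumptions of Theorem 4.1 hold, with $J\ge1$ and $t<1$, and let $\lambda_i\to x\in W$. If*
$$
g_t\le2g_{t_j}\quad\text{on } D_j^\infty,\qquad j=1,\dots,J, \tag{5.5}
$$
*then $\lim\frac1n\log\mathrm{err}_i=-g_t(x)$. If (5.5) fails, then $\liminf\frac1n\log\mathrm{err}_i>-g_t(x)$ whenever $g_t(x)>0$. Degenerate masses need not be excluded.*

*Proof.* Work along a subsequence from Theorem 4.1. In this proof, let cycle $J+1$ end at step $m$, and write $t_{J+1}$ for $t$. Let $M_j$ and $h_j$ be the limits $M$ and $h$ at the end of cycle $j$. Put $N_j=\nu_1+\dots+\nu_j$ and $Y_j=Q_j-U^{N_j}$. The equilibrium at the end of cycle $j$ has the measure $M_j-N_{j-1}$ and the function $h_j-Y_{j-1}$. By (4.2) and Lemma 3.2,
$$
M_1\le M_2\le\dots\le M_{J+1}=M. \tag{5.6}
$$

Let $(\mathrm S_j)$ be the statement that $N_j=\mu_{t_j}|_{D_j^\infty}$, that $Y_j=2g_{t_l}$ on $D_l^\infty\setminus D_{l-1}^\infty$ for $l\le j$, and that $Y_j=0$ elsewhere. The statement $(\mathrm S_0)$ says that $N_0=0$ and $Y_0=0$.

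*Step 1.* Suppose that $(\mathrm S_{j-1})$ holds and that $M_j\le\sigma$. By Lemma 5.1, $M_j=\mu_{t_j}$ and $h_j=g_{t_j}$. The measure $\sigma-(M_j-N_{j-1})$ dominates $N_{j-1}$, which charges every subinterval of $D_{j-1}^\infty$. So (3.1) and continuity give
$$
g_{t_j}\le Y_{j-1}\quad\text{on } D_{j-1}^\infty. \tag{5.7}
$$
Off $D_{j-1}^\infty$, the measure and the function are $\mu_{t_j}$ and $g_{t_j}$. For $j\le J$ it follows that $D_j=D_j^\infty$, and then (4.1) and (5.7) give $(\mathrm S_j)$.

*Step 2.* Assume (5.5) and $(\mathrm S_{j-1})$. We check that $(\mu_{t_j}-N_{j-1},F^\infty_{t_j})$ is an equilibrium for $Q_{j-1}$. Its measure lies between $0$ and $\sigma$, and its function is $g_{t_j}-Y_{j-1}$.

Off $D_{j-1}^\infty$, the conditions (3.1) are those of the unrestarted process. On $D_{j-1}^\infty$ the function is nonpositive, by (5.5) and $g_{t_j}\le g_t$. The measure there is $\mu_{t_j}-\mu_{t_{j-1}}\le\sigma-\mu_{t_{j-1}}$. It is carried by $\{g_{t_{j-1}}=0\}$, where $Y_{j-1}=0$ and the function is nonnegative. This proves (3.1).

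By uniqueness of the measure, $M_j=\mu_{t_j}$, and Step 1 applies. Induction gives $h=g_t$, and (5.3) proves the first assertion.

*Step 3.* Suppose that $h(x)=g_t(x)>0$ at some $x\in W$. In a neighborhood of $x$, both $M$ and $\mu_t$ equal $\sigma$. So $g_t-h$ is harmonic in a disk about $x$. It is nonnegative by (5.2) and zero at the center. It therefore vanishes in the disk and, by continuation, everywhere off $[a,b]$. Hence $M=\mu_t\le\sigma$.

By (5.6), Step 1 applies for all $j\le J+1$. Inequality (5.7) with $j=J+1$ implies (5.5), since $g_{t_l}\le g_{t_j}$ for $l\le j$. If (5.5) fails, we thus have $0\le h(x)<g_t(x)$ for every subsequential limit. Apply this to a subsequence that realizes the lower limit. □

## 6. An algorithm based on Leja shifts.

Let $\tau=a$ and $W=[a,c)$. Leja points for the fixed unwanted interval $K=[c,b]$ ignore the retained Ritz values, and this matters when $k$ is proportional to $n$.

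To see why, let $p=o(n)$ and $t>\kappa$, and suppose that (3.4) holds with $Q=\text{const}-(t-\kappa)G_K$. For Leja points this is true off $K$ by [6, Lemma 3.2]. On $K$ it is an assumption, which excludes accidental closeness of shifts to eigenvalues. If the limit distribution of the Ritz values had no mass on $K$, it would equal $\sigma|_W$. Then $y(c)\ge0$, and $y$ would increase strictly on $K$, contrary to (3.1). So a positive fraction of the Ritz values remains in $K$ for every finite $t$.

The following algorithm modifies Algorithm IRL-LSFLE of [6]. It keeps the free left endpoint and the memory of earlier shifts. It takes $p=1$, fixes the right endpoint, and replaces the weight function $|z-\theta_{k+1}|$ by $\prod_{j\le k}|z-\theta_j|$.

ALGORITHM 6.1. *Leja shifts weighted by the retained Ritz values:*

Input: $A$, $k$, $v$, $b$.

1. Carry out $k+1$ Lanczos steps, and set $\psi=1$.
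2. Compute the Ritz values $\theta_1<\dots<\theta_{k+1}$.
3. Determine a point $z_*\in[\theta_{k+1},\,b+1/n]$ that maximizes $|\psi(z)|\prod_{j=1}^k|z-\theta_j|$.
4. Apply the shift $z_*$, and replace $\psi(z)$ by $(z-z_*)\psi(z)$.
5. Carry out one Lanczos step, and go to 2. □

THEOREM 6.2. *Assume (A1)–(A3) with $\tau=a$. Let $m/n\to t\in(\kappa,1)$, and suppose that $g_t=0$ on $[c,b]$. If $\lambda_i\to x\in W$, then Algorithm 6.1 satisfies $\lim\frac1n\log\mathrm{err}_i=-g_t(x)$.*

*Proof.* There is no breakdown, because nonzero polynomials of degree less than $n$ have nonzero norm. The subspace $V$ lies in the unrestarted Krylov subspace. By (3.5), only the upper bound needs proof, and only when $g_t(x)>0$.

Let $\Gamma_l(\psi)$ be the Gram determinant of $\psi,z\psi,\dots,z^{l-1}\psi$. Let $Z$ be the set of zeros of $\psi$, and let $\Delta$ denote the Vandermonde determinant. The Cauchy–Binet formula gives
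$$
\mathcal Z(\psi):=\Delta(Z)^2\Gamma_k(\psi)=\sum_{X}\Delta(Z,X)^2\prod_{\lambda_j\in X}(u_j^Tv)^2, \tag{6.1}
$$
where $X$ runs over the sets of $k$ eigenvalues. We first show that the algorithm makes $\mathcal Z$ large.

Let $\psi^+=(z-z_*)\psi$, and let $\Phi$ be the function in the proof of Lemma 2.3, with $d=k$. The squared distance from $\psi$ to the span of $\psi^+,\dots,z^{k-1}\psi^+$ is
$$
\min\{\|q\psi\|^2:\ \deg q\le k,\ q(z_*)=1\}=\psi(z_*)^2/\Phi(z_*).
$$
It also equals $\Gamma_{k+1}(\psi)/\Gamma_k(\psi^+)$. With $l=k+\deg\psi$ we obtain
$$
\frac{\mathcal Z(\psi^+)}{\mathcal Z(\psi)}=\Phi(z_*)\frac{\Gamma_{k+1}(\psi)}{\Gamma_k(\psi)}\ge\Phi(z_*)\frac{\Gamma_{l+1}(1)}{\Gamma_l(1)}. \tag{6.2}
$$
The inequality holds because both Gram quotients are squared norms of monic polynomials of degree $l$, and the second is the least such norm.

Let $f$ be $\psi(z)\prod_{j\le k}(z-\theta_j)$, normalized so that $\|f\|=1$. Then $f(A)v$ is the Ritz vector for $\theta=\theta_{k+1}$. The probabilities $(u_j^Tv)^2f(\lambda_j)^2$ have mean $\theta$, so they give mass at least $\eta/(b-a+\eta)$ to $[\theta-\eta,b]$, for any $\eta>0$. Hence $f^2$ is at least this large somewhere in that interval.

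Take $\eta=n^{-3}$. The interval $[\theta,b+1/n]$ has length at least $1/n$, and $\deg f<n$. By the extremal property of Chebyshev polynomials, $|f|\le e^2|f(z_*)|$ on $[\theta-\eta,b]$. Thus $\Phi(z_*)\ge f(z_*)^2\ge n^{-4}$ for large $n$. Multiplying the inequalities (6.2), we find that after step $m$
$$
\mathcal Z(\psi)\ge n^{-4n}\,\Gamma_{m-1}(1)\ge\exp\big(-n^2I(\mu_t)-o(n^2)\big).
$$
For the last inequality, keep in the Cauchy–Binet expansion of $\Gamma_{m-1}(1)$ one set of eigenvalues with the distribution $\mu_t\le\sigma$, and use Lemma 3.1.

The products in (6.1) have sum at most one. So for some $X$ the quantity $\Delta(Z,X)^2$ satisfies the same lower bound. Pass to a subsequence along which $Z$ and $X$ have distributions, with sum $M$. Lower semicontinuity of the energy gives $I(M)\le I(\mu_t)$.

Every shift is at least $\lambda_{k+1}$, and $\lambda_{k+1}\to c$. Hence $M\le\sigma=\mu_t$ on $[a,b]\cap\{g_t>0\}$, a subset of $W$. It follows that
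$$
0\ge I(M)-I(\mu_t)=I(M-\mu_t)+2\int g_t\,d(\mu_t-M)\ge I(M-\mu_t),
$$
and therefore $M=\mu_t$.

Fix $0<\delta<g_t(x)$ and let $B=[a,b]\cap\{g_t\ge\delta\}$. This is a compact subset of $W$, so $\sigma(B)<\kappa$. Since $M=\mu_t$, the set $X$ contains all but $o(n)$ of the eigenvalues in $B$. Exchange $o(n)$ of its elements so that it contains all of them except $\lambda_i$, and does not contain $\lambda_i$.

Put $q(z)=\psi(z)\prod_{\lambda\in X}(z-\lambda)$. Then $q(A)v\in V$, and the zeros of $q$ have the distribution $\mu_t$. By the principle of descent and the continuity of $g_t$,
$$
\tfrac1n\log|q|\le g_t-F^\infty_t+o(1)\quad\text{uniformly on }[a,b].
$$
So $|q(\lambda_j)|\le e^{n(\delta-F_t^\infty)+o(n)}$ for all $j\ne i$. The shifts stay away from $x$, and Lemma 3.1 gives $|q(\lambda_i)|=e^{n(g_t(x)-F_t^\infty)+o(n)}$. Hence $\mathrm{err}_i\le e^{-n(g_t(x)-\delta)+o(n)}$. Let $\delta\to0$. □

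## 7. Examples.

Both examples are evaluated in closed form. We take $[a,b]=[0,1]$ and $\tau=0$.

*Example 7.1.* Let $\sigma$ have the density $\frac2\pi\sqrt{x/(1-x)}$. This is the Marchenko–Pastur law for square matrices, scaled and reflected so that the leading principal components are wanted. Direct integration shows that $\sigma=\int_0^1\omega_s\,ds$, where $\omega_s$ is the arcsine distribution on $[s,1]$. Conditions (3.1) then give
$$
\mu_t=\int_0^t\omega_s\,ds,\qquad g_t=\int_0^tG_{[s,1]}\,ds .
$$
Thus $g_t$ is positive on $[0,t)$ and zero on $[t,1]$.

Theorems 5.2(ii) and 6.2 apply up to the time $t=c$, when the unrestarted process has found all of $W$. Until then, exact shifts with any $p\to\infty$ and Algorithm 6.1 with $p=1$ have the unrestarted exponents. For $c=1/4$ we have $\kappa\approx0.058$, so about $0.058n$ stored vectors do the work of $0.25n$. Here $T(s)=s$, and the bound of Corollary 5.3 with $c'=t\le c$ is exact. □

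*Example 7.2.* Let the eigenvalues be equally spaced, as in [6, Example 5.2]. By [12, 13], $g_t$ vanishes exactly where $|2x-1|\le\sqrt{1-t^2}$. The unrestarted process therefore finds an eigenvalue $x<1/2$ when $t>2\sqrt{x(1-x)}$. Corollary 5.3 gives
$$
T(x)=\sqrt x+(1-x)\operatorname{artanh}\sqrt x .
$$
For the lowest 3% of the spectrum, the two thresholds are $0.3412$ and $0.3429$. For any $\kappa>0.03$ and any $p\to\infty$, restarting thus delays the onset of exponential convergence by less than 0.6%.

There is nevertheless a loss. Suppose that $\rho>\frac12\big(1-\sqrt{1-t_1^2}\,\big)$, as holds for $\kappa=\rho=0.04$. For every $t\in(t_1,1)$, the set $D_1^\infty$ then contains points with $g_{t_1}=0<g_t$. By Theorem 5.4, from the first restart on the exponent is strictly smaller than the unrestarted one at every $x\in W$ with $g_t(x)>0$. □

## 8. Conclusion.

Under (A1)–(A3), the question of when $p$ is large has a precise answer. The bound (5.4) is within $O((\log p)/p)$ of its limiting value, with a constant independent of $n$. Any $p\to\infty$ reproduces the unrestarted exponents while no unwanted eigenvalue converges exponentially. For $p$ proportional to $n$, the reflection law describes every cycle, and (5.5) decides for $t<1$ whether restarting has a cost.

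The results concern exponents in exact arithmetic. They say nothing about fixed $k$, or about eigenvalues that approach the unwanted part of the spectrum. For exact shifts with $p=o(n)$ we have determined the exponent only in the case of Theorem 5.2(ii). We do not know whether the term $(\log p)/p$ is of the right order.
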